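# Learning Long-term Potential without Averaging: The Price of Noise in Single-Peaked Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision-maker who allocates opportunities over time must judge each community's potential for growth from noisy outcomes. Lindner, Heidari and Krause model this task as a single-peaked bandit. Their algorithm, SPO, handles noise with a linear program that never averages two observations. We ask when such an algorithm can learn, and whether it can beat the guarantees of averaging. We show that its policy regret is governed by the extremes of the noise, and determine the order of the noise term for every bounded and every log-concave law. Under uniform noise this term is $\sqrt T$, which is optimal among all algorithms and improves on the $T^{2/3}$ known for increasing rewards. Under Gaussian noise it is $T\log\log T/\sqrt{\log T}$, and under Laplace noise it is linear. We characterize the noise laws for which SPO has sub-linear policy regret. Finally, we give an algorithm that knows nothing about the noise, yet has the optimal noise term, up to logarithms, for every log-concave law.

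## 1 Introduction

When an automated system distributes loans, grants or training, it changes the people who receive them. An investment that looks poor today may be the first step of a long improvement, and returns that grow for a while may later decline. Lindner, Heidari and Krause [1] capture this with *single-peaked bandits*: the reward of an arm rises concavely with the number of its pulls, and may then fall. Their algorithm, Single-Peaked Optimism (SPO), is analyzed for exact observations and extended to noisy ones by a heuristic.

To see how the heuristic works, consider a planner who funds one community in each period. The planner draws an error bar around every past outcome. For each community, she finds the most promising concave increasing curve through all of its bars, and she funds the community with the best curve. Her error bars never shrink, and she never pools observations. Only an unusually high or low outcome can tell her much.

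Can this planner learn at all? Could she even have a better guarantee than a colleague who averages? Table 1 shows that both answers depend on the shape of the noise.

| Noise | SPO | Best possible |
|---|---|---|
| Uniform | $\Theta(\sqrt T)$ | $\Theta(\sqrt T)$ |
| Density $\propto(\sigma^2-z^2)^{\alpha-1}$ on $(-\sigma,\sigma)$, $0<\alpha<2$ | $\Theta(T^{\alpha/(\alpha+1)})$ | $\Theta(T^{\alpha/(\alpha+1)})$ |
| The same, $\alpha>2$ | $\Theta(T^{\alpha/(\alpha+1)})$ | $\tilde\Theta(T^{2/3})$ |
| Gaussian | $\Theta(T\log\log T/\sqrt{\log T})$ | $\tilde\Theta(T^{2/3})$ |
| Laplace | $\Theta(T)$ | $\tilde\Theta(T^{2/3})$ |

*Table 1: The price of noise (Definition 2) for horizon $T$ and a fixed number of arms.*

**Technical findings.** We introduce the *resolution time* $m_T$, the number of pulls after which extreme observations determine a slope to within order $1/T$. Noise costs SPO order $m_T+\log T$ per arm. We prove matching upper and lower bounds, and characterize when the regret is sub-linear (Section 3). We then prove a lower bound for all algorithms, which shows that SPO is optimal when the noise has sharp edges. Replacing the extreme observations by adaptively chosen quantiles gives an algorithm that is nearly optimal for every log-concave law (Section 4). Section 5 derives the table.

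**Broader implications.** Valid error bars are not enough for good long-term decisions. Three noise laws with the same variance can make one allocation rule optimal, barely consistent, or unable to learn. Caution does not help either: slightly overstating a noise bound makes the regret of SPO linear.

### 1.1 Related Work

Policy regret is due to Arora et al. [2]. Heidari et al. [3] study it for increasing and for decreasing rewards, and [1] unifies the two cases. For noisy observations, [1] shows that the linear program is optimistic on increasing arms, and leaves regret bounds to future work. We know of no later regret analysis of this program.

The closest results concern noisy *rising* bandits, whose rewards never fall. Under sub-Gaussian noise, Metelli et al. [4] bound the regret of an averaging algorithm on $N$ arms by a growth term plus $O(NT^{2/3}\log^{1/3}T)$. Fiandri et al. [5] give a lower bound of order $T^{2/3}$ for Gaussian noise. We cover rewards that rise and fall, and identify the rate that replaces $T^{2/3}$ for other noise laws.

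From work on noisy decreasing rewards [6, 7] we borrow two ideas: comparing pulls with the best uncollected reward, and minimizing a confidence bound over window lengths. Work on competitive ratios for increasing rewards [8, 9] addresses a different objective.

It is classical that irregular noise permits fast estimation [10]. Kleinberg et al. [11] exploit this in bandits on metric spaces, and Xu and Li [12] use tight noise bounds for set-membership estimation in linear contextual bandits. In those models rewards do not change with use, so no growth has to be extrapolated.

Our quantile algorithm builds on confidence bands for the shift between two samples [13]. Its analysis follows Compton and Valiant [14], who attain Hellinger rates in location estimation by using the fact that likelihood thresholds nearly preserve Hellinger distance [15, 16]. The tail condition in Theorem 3 is Gnedenko's condition for the law of large numbers for maxima [17].

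## 2 The Noisy Single-Peaked Bandit Setting

There are $N\ge2$ arms and a known horizon $T$. We put $n_0=\lceil\log T\rceil$ and assume $T\ge\max\{24,Nn_0\}$. The $n$-th pull of arm $i$ earns $f_i(n)\in[0,1]$ and reveals $\hat f_i(n)=f_i(n)+\varepsilon_i(n)$. The noise terms are independent copies of a random variable $\varepsilon$.

**Definition 1 (Single-peaked bandit [1]).** Each $f_i$ is nondecreasing and concave up to a tipping point, possibly $1$ or $\infty$, and nonincreasing from that point on.

Let $F_i(n)=\sum_{j\le n}f_i(j)$. An algorithm that pulls arm $i$ a total of $n_i$ times has policy regret
$$R_T=\max_{n_1^*+\dots+n_N^*=T}\sum_iF_i(n_i^*)-\mathbb E\sum_iF_i(n_i).$$

Growth causes regret even without noise [5]. To measure it, define
$$d_i(n)=(f_i(n+1)-f_i(n))_+,\qquad \gamma_i(n)=\min\{1,Td_i(n)\},\qquad \Gamma_i(n)=\sum_{j\le n}\gamma_i(j),$$
and let $\Gamma=\max_{n_1+\dots+n_N=T}\sum_i\Gamma_i(n_i)$.

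The *growth term* $\Gamma$ is at most $T$, and at most the sum of the tipping points. For every fixed bandit it is $o(T)$, because $\Gamma/T\le\sum_{i,n}\min\{1/T,d_i(n)\}\to0$ by dominated convergence. Since $\gamma_i$ is nonincreasing, we also have
$$\Gamma\le2NT^q\max_i\sum_{n\le\lceil T/N\rceil}d_i(n)^q\qquad(0<q\le1),$$
which has the form of the growth term in [4].

**Definition 2 (Price of noise).** Let $\Lambda(y)=y\log(eT/y)$, with $\Lambda(0)=0$. An algorithm has *price of noise* at most $P$ if, for a constant $K$, it satisfies $R_T\le K\Lambda(\Gamma)+P$ on all single-peaked bandits. Here $P$ may depend on $N$, $T$ and the noise law.

## 3 SPO: Learning from Extreme Observations

SPO is given a *window* $[-w^-,w^+]$ for the noise. It surrounds each observation with the interval
$$[L_i^j,U_i^j]=[\hat f_i(j)-w^+,\ \hat f_i(j)+w^-].$$
It first pulls every arm $n_0$ times. In the main phase it pulls an arm of largest index, with arbitrary tie-breaking. If arm $i$ has been pulled $n$ times and $r\ge1$ rounds remain, its index is
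$$I_i(n,r)=\max\Big\{\frac1r\sum_{j=n+1}^{n+r}v_j:\ v\in[0,1]^T\text{ nondecreasing and concave},\ L_i^j\le v_j\le U_i^j\text{ for }j\le n\Big\}.\tag{$\star$}$$
If $(\star)$ is infeasible, the index is $U_i^n$. This is the algorithm of [1], with all indices divided by $r$.

The *slacks* of an observation are $u=U-f=w^-+\varepsilon$ and $l=f-L=w^+-\varepsilon$. The observation *misses* if either slack is negative. Following the union bound in [1], we assume that the probability $\delta$ of a miss is at most $1/T$. Two windows are natural:

- For bounded noise, the *exact* window is the smallest interval containing the support.
- For any noise and a fixed $\kappa\in(0,1/2]$, the *calibrated* window uses the least $w^\pm$ with $\Pr(\pm\varepsilon>w^\pm)\le\kappa/T$.

**Definition 3 (Resolution time).** Let $h(x)=\min\{\Pr(u\le x),\Pr(l\le x)\}$. The *resolution time* $m_T$ is the least $m\in\{1,\dots,T\}$ with
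$$m\,h(m/T)\ge1,$$
or $T$ if there is none.

Among order $m_T$ observations, we expect an early lower bound and a late upper bound within $m_T/T$ of the truth. Together they limit the error in the slope to order $1/T$, which is what extrapolating over $T$ rounds requires.

### 3.1 Regret Analysis

All proofs are in Appendix A. We measure the damage done by misses through
$$\rho_T=\int_0^1\min\{1,T\Pr(u<-y)\}\,dy.$$

**Theorem 1.** *For every noise law and every single-peaked bandit, SPO satisfies*
$$R_T\le13\Lambda(\Gamma)+35Nm_T+4Nn_0+2T\rho_T.$$
*If the window contains the support of the noise, then $\rho_T=0$. If the noise has a log-concave density, then $T\rho_T\le3m_T$.*

The proof has three steps. We first show that the index stays nearly optimistic, even after a miss and even when $(\star)$ remains feasible for a falling arm. Next, we show that the index is accurate immediately after an extreme observation. Finally, single-peakedness controls the rewards between these rare moments.

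With zero noise, Theorem 1 gives a quantitative form of the main theorem of [1]. The proof in [1] uses the claim that $Td(n_T)\to0$ whenever $n_T\to\infty$. That claim fails for $f(n)=1-1/n$ and $n_T=\lceil\log T\rceil$, and our proof does not use it.

**Theorem 2.** *Suppose $h(1/100)\ge\kappa/T$ for some $\kappa\in(0,1]$. On the bandit $f_1\equiv1/2$, $f_2\equiv\dots\equiv f_N\equiv1/4$, which has $\Gamma=0$, SPO satisfies*
$$R_T\ge c\,\kappa^2\min\{T,\ N(m_T+\log T)\},$$
*where $c>0$ is universal.*

The hypothesis holds, with $\kappa$ independent of $T$, for exact and for calibrated windows. Hence the price of noise of SPO is
$$\Theta\big(\min\{T,\ N(m_T+\log T)\}\big)$$
for every bounded law with its exact window, and for every log-concave law with a calibrated window.

For arbitrary laws we obtain a characterization. Call a random variable $X$ *rapidly decaying* if it is bounded above, or if
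$$\lim_{y\to\infty}\frac{\Pr(X>y+x)}{\Pr(X>y)}=0\quad\text{for every }x>0.$$

**Theorem 3.** *With calibrated windows, SPO has sub-linear policy regret on every single-peaked bandit if and only if both $\varepsilon$ and $-\varepsilon$ are rapidly decaying.*

Both tails matter because an upper bound on a slope needs a lower bound on an earlier reward.

## 4 A Quantile-based Algorithm to Handle Unknown Noise

We first ask how small the price can be for an algorithm that knows the noise law. For noise with density $p$, let
$$H(s)=\max_{0\le y\le s}\int\big(\sqrt{p(z)}-\sqrt{p(z-y)}\big)^2dz.$$
Define $m_T^*$ as in Definition 3, with $H$ in place of $h$.

**Theorem 4.** *Let the noise have a density. If an algorithm satisfies $R_T\le K\Lambda(\Gamma)+P$ on all bandits with nondecreasing concave rewards, then*
$$P\ge c_K\min\{T,Nm_T^*\},$$
*where $c_K>0$ depends only on $K$.*

SPO estimates slopes from extreme observations alone. Our algorithm, *Quantile Optimism* (QO), tries every quantile and keeps the tightest bound.

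Let $\lambda=5\log T$ and $\beta_k=\sqrt{\lambda/k}$. For a block $B$ of $k$ consecutive pulls of one arm and an angle $\phi\in(0,\pi/2)$, let $\hat q_B(\phi)$ be the $\lceil k\sin^2\phi\rceil$-th smallest observation in $B$. Set $\hat q_B(\phi)=-\infty$ for $\phi\le0$ and $\hat q_B(\phi)=+\infty$ for $\phi\ge\pi/2$. On this angular scale, the single confidence radius $\beta_k$ works for all quantiles, from the median to the extremes.

**Algorithm 1: Quantile Optimism.** In each round, pull an arm of largest index $J$. An arm with fewer than four pulls has $J=\infty$. For an arm with $n\ge4$ pulls:

1. Put $k=\lfloor n/4\rfloor$, $A=(k,2k]$ and $A'=(3k,4k]$.
2. Bound the slope by $\displaystyle \hat s=\frac1k\Big(\min_{0<\phi<\pi/2}\big[\hat q_{A'}(\phi+\beta_k)-\hat q_A(\phi-\beta_k)\big]\Big)_+$.
3. Bound the level by $\displaystyle \hat\ell=\min_{1\le s\le k}\hat q_{(n-s,n]}(\pi/4+\beta_s)$.
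4. Set $J=\hat\ell+T\hat s$.

The algorithm uses no information about the noise, not even its scale.

**Theorem 5.** *Fix a noise law whose density is bounded away from zero near its median. On every single-peaked bandit, QO satisfies*
$$R_T\le29\Gamma+O\big(NT^{2/3}\log^{1/3}T\big).$$
*If the density is log-concave, then also*
$$R_T\le29\Gamma+O\big(Nm_T^*\log^2T\big).$$
*The implied constants depend only on the noise law.*

The first bound needs no moments and covers Cauchy noise, for example. The second matches Theorem 4 up to a factor $\log^2T$, for all log-concave laws at once.

## 5 Illustrations

We now derive Table 1. Constants may depend on the law and on $\kappa$.

**Bounded noise.** Let $p(z)\propto(\sigma^2-z^2)^{\alpha-1}$ on $(-\sigma,\sigma)$; uniform noise is the case $\alpha=1$. The exact window gives $h(x)\asymp x^\alpha$, so $m_T\asymp T^{\alpha/(\alpha+1)}$.

For $\alpha<2$, consider the Hellinger integral for a small shift $s$. Points within $2s$ of an endpoint contribute $\Theta(s^\alpha)$. At distance $y\ge2s$ from the nearest endpoint, the integrand is $O(s^2y^{\alpha-3})$, which integrates to $O(s^\alpha)$. Thus $H(s)\asymp s^\alpha$ and $m_T^*\asymp m_T$. So the price of SPO is optimal up to a constant.

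**Regular noise.** If $\sqrt p$ is absolutely continuous with a square-integrable derivative, then $H(s)\asymp s^2$ and $m_T^*\asymp T^{2/3}$. This covers $\alpha>2$, Gaussian noise and Laplace noise.

**Gaussian noise.** For variance $\sigma^2$, the calibrated half-width is $w\sim\sigma\sqrt{2\log T}$. The Gaussian tail estimate gives $\Pr(u\le x)\asymp T^{-1}e^{xw/\sigma^2}$ uniformly for $|x|\le1$. Solving $xe^{xw/\sigma^2}\asymp1$ for $x=m_T/T$ yields
$$m_T\sim\frac{\sigma^2T\log w}{w}\sim\frac{\sigma T\log\log T}{\sqrt{8\log T}}.$$
SPO therefore learns, but there is no $c>0$ for which its regret is $O(T^{1-c})$ on all constant rewards.

**Laplace noise and conservative windows.** For calibrated Laplace noise, $h(1)=O(1/T)$, so $m_T\asymp T$. For bounded noise, widen the exact window by a fixed $\eta\in(0,1/100)$. Then $h(x)=0$ for $x<\eta$, so $m_T\ge\eta T$. In both cases Theorem 2 gives linear regret.

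## 6 Conclusion

The linear program in SPO learns from the edges of the noise distribution. When the edges are sharp, its price of noise is optimal and lies below $T^{2/3}$. When they are soft, the price can be nearly or exactly linear. Searching over all quantiles is nearly optimal for every log-concave law, and removes the need to specify error bars.

**Limitations.** We assume additive noise with one law for all arms, which excludes Bernoulli rewards. We do not analyze narrow windows with $\delta\gg1/T$. Our rates concern long horizons and are compatible with the good performance reported in [1] for small Gaussian noise.

**Future work.** Natural next steps are (1) removing the logarithmic gap between Theorems 4 and 5, (2) allowing a different unknown noise law for each community, and (3) finding the optimal price for all laws that are not log-concave.

## References

[1] D. Lindner, H. Heidari, A. Krause. Addressing the long-term impact of ML decisions via policy regret. IJCAI, 2021.

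[2] R. Arora, O. Dekel, A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. ICML, 2012.

[3] H. Heidari, M. Kearns, A. Roth. Tight policy regret bounds for improving and decaying bandits. IJCAI, 2016.

[4] A. M. Metelli, F. Trovò, M. Pirola, M. Restelli. Stochastic rising bandits. ICML, 2022.

[5] M. Fiandri, A. M. Metelli, F. Trovò. Rising rested bandits: lower bounds and efficient algorithms. arXiv:2411.14446.

[6] J. Seznec, A. Locatelli, A. Carpentier, A. Lazaric, M. Valko. Rotting bandits are no harder than stochastic ones. AISTATS, 2019.

[7] J. Seznec, P. Ménard, A. Lazaric, M. Valko. A single algorithm for both restless and rested rotting bandits. AISTATS, 2020.

[8] A. Blum, K. Ravichandran. Nearly-tight approximation guarantees for the improving multi-armed bandits problem. ALT, 2025.

[9] X. Li. Prior-free competitive ratios for improving bandits. arXiv:2609.17595.

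[10] I. A. Ibragimov, R. Z. Has'minskii. *Statistical Estimation: Asymptotic Theory.* Springer, 1981.

[11] R. Kleinberg, A. Slivkins, E. Upfal. Bandits and experts in metric spaces. arXiv:1312.1277.

[12] H. Xu, Y. Li. Set membership estimation for stochastic linear contextual bandits. arXiv:2606.20022.

[13] K. Doksum, G. Sievers. Plotting with confidence: graphical comparisons of two populations. Biometrika, 1976.

[14] S. Compton, G. Valiant. Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

[15] A. Bhatt, B. Nazer, O. Ordentlich, Y. Polyanskiy. Information-distilling quantizers. IEEE Trans. Inf. Theory, 2021.

[16] A. Pensia, V. Jog, P.-L. Loh. Communication-constrained hypothesis testing: optimality, robustness, and reverse data processing inequalities. IEEE Trans. Inf. Theory, 2023.

[17] B. Gnedenko. Sur la distribution limite du terme maximum d'une série aléatoire. Annals of Mathematics, 1943.

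## A Proofs of Theoretical Statements

### A.1 Preliminaries

We draw all $\varepsilon_i(j)$ in advance, and drop the arm subscript when it is clear. A single-peaked $f$ has total rise at most $1$ and total fall at most $1$. The sequences $d$ and $\gamma$ are nonincreasing. For $a\le j\le b\le T$,
$$f(b)-f(a)\le\min\{1,(b-a)d(a)\}\le\gamma(a),\tag{1}$$
$$f(j)\ge\min\{f(a),f(b)\}.\tag{2}$$

Fix a run with final counts $n_i$. Let
$$\theta=f_{i^*}(j^*)=\max\{f_i(j):1\le i\le N,\ n_i<j\le T\}$$
be the best uncollected reward, and put $g_i(j)=(\theta-f_i(j))_+\le1$.

**Lemma 1.** *The realized regret is at most $\sum_i\sum_{j\le n_i}g_i(j)$. Moreover, $g_i(a)\le g_i(b)+\gamma_i(a)$ for $a\le b\le T$.*

*Proof.* Pair the pulls made only by an optimal allocation with the equally many pulls made only by the algorithm. Each of the former earns at most $\theta$. The second claim follows from (1). ∎

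### A.2 The Upper Bound for SPO

**Lemma 2.** *Let $x\ge0$ and $a<b$. If observation $a$ of an arm has $l\le x$ and observation $b$ has $u\le x$, then*
$$I(b,r)\le f(b)+x+Td(a)+\frac{2xT}{b-a}.$$

*Proof.* If $(\star)$ is infeasible, the index is $U^b\le f(b)+x$. Otherwise, every feasible $v$ has $v_b\le f(b)+x$. By concavity and (1), its later increments are at most
$$\frac{U^b-L^a}{b-a}\le d(a)+\frac{2x}{b-a}.\qquad∎$$

Let $Z_0$ be the largest value of $\min\{1,(-u)_+\}$ among the $T$ collected observations. Let $Z$ be $Z_0$ plus the sum of $\gamma_i(j)$ over the collected observations $(i,j)$ that miss. The noise in each round is independent of the past, so a union bound gives $\mathbb EZ_0\le\rho_T$, and
$$\mathbb EZ\le\rho_T+\delta\Gamma\le\rho_T+\Gamma/T.\tag{3}$$

Let $\bar f(j)=\max_{s\le j}f_{i^*}(s)$. This sequence is nondecreasing and concave, with increments $d=d_{i^*}$. Put
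$$D(r)=\frac1r\sum_{s=1}^r\big(\bar f(T)-\bar f(s)\big),$$
which is nonnegative and nonincreasing in $r$. Then
$$\sum_{r=1}^TD(r)=\sum_{n<T}d(n)\sum_{r=1}^T\frac{\min\{n,r\}}r\le\sum_{n<T}d(n)\Lambda(n)\le\Lambda\Big(\sum_{n<T}nd(n)\Big)\le\Lambda(\Gamma).\tag{4}$$
Here $\Lambda$ is concave and increasing on $[0,T]$. The second inequality is Jensen's, using $\sum_nd(n)\le1$ and $\Lambda(0)=0$. The last uses $nd(n)\le\gamma(n)$, which holds because $nd(n)\le\sum_{s\le n}d(s)\le1$.

**Lemma 3.** *If $Z<1$, then in every round of the main phase the index of arm $i^*$ is at least $\theta-D(r)-Z$, where $r$ is the number of remaining rounds.*

*Proof.* Let $n<j^*$ be the current count of this arm. Suppose first that none of its observations has missed and that $n$ is not beyond the tipping point. Then $\bar f$ is feasible, so the index is at least $\bar f(T)-D(r)\ge\theta-D(r)$.

In all other cases, let $\tau\le n$ be the first miss, or $\tau=n$ if there is none. Put
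$$c=\min\{f(\tau),f(n)\}-Z_0.$$
If there is no miss, then $n$ is beyond the tipping point and $c\ge\theta-Z_0$. If there is a miss, (1) gives $c\ge\theta-\gamma(\tau)-Z_0$. Either way $c\ge\theta-Z$, so it suffices to show that the index is at least $c$.

By (2), $U^j\ge c$ for $\tau\le j\le n$. This settles the case where $(\star)$ is infeasible. If $(\star)$ is feasible, the claim is immediate when $c\le0$. It also holds when some $L^j\ge c$, because feasible sequences are nondecreasing.

In the remaining case, we check that $v=\min\{\bar f,c\}$ is feasible. It is nondecreasing and concave, with values in $[0,1]$.

- For $j\ge\tau$ we have $v_j=c$, which lies in $[L^j,U^j]$ when $j\le n$.
- For $j<\tau$ we have $L^j\le\min\{f(j),c\}\le v_j$. Also $v_j\le f(j)\le U^j$, since either $\bar f(j)=f(j)$, or $j$ is beyond the tipping point and $f(j)\ge f(n)\ge c$.

The objective value of $v$ is $c$. ∎

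**Proof of Theorem 1.** Write $m=m_T$ and $x=m/T$. The bound is trivial if $m=T$, so we may assume $h(x)\ge1/m$. Call an observation *high* if $l\le x$ and *low* if $u\le x$. Each event has probability at least $1/m$.

*Step 1: extreme observations are frequent enough.* Fix an arm $i$. Call $j$ *good* if the arm has a high observation in $(j/4,j/2]$ and a low one in $[3j/4,j)$. Each range contains at least $\lfloor j/4\rfloor$ integers. So the number $X_i$ of $j\le T$ that are not good satisfies
$$\mathbb EX_i\le\sum_{j\ge1}2(1-1/m)^{\lfloor j/4\rfloor}\le8m.$$

Let $b(j)$ be the last low observation before $j$, or $1$ if there is none. Put $Y_i=\sum_{j\le T}(f(b(j))-f(j))_+$. A fall between pulls $s$ and $s+1$ contributes to the term $j>s$ only if $(s,j)$ contains no low observation. This has probability at most $(1-1/m)^{j-s-1}$. The total fall is at most $1$, so $\mathbb EY_i\le m$.

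*Step 2: good pulls are cheap.* Assume $Z<1$. Let $r_j$ be the number of remaining rounds when pull $j$ of the arm is chosen. Take a good $j$ with $2n_0\le j\le n_i$. Let $b=b(j)$, and let $a\in(j/4,j/2]$ be high, so that $b-a\ge j/4$.

Since $n_0\le b<j$, pull $b+1$ was chosen in the main phase with at least $r_j$ rounds remaining. At that time the index of arm $i$ was at least that of arm $i^*$. Lemmas 2 and 3 give
$$\theta-D(r_j)-Z\le f(b)+x+Td(a)+8m/j.$$
Since $g(j)\le1$, it follows that
$$g(j)\le D(r_j)+Z+x+\gamma(\lceil j/4\rceil)+\frac{8m}j+(f(b(j))-f(j))_+.$$

*Step 3: summation.* Using $\sum_{n_i/2<j\le n_i}1/j\le1$, we get
$$S_i:=\sum_{n_i/2<j\le n_i}g(j)\le\sum_{j\le n_i}D(r_j)+n_i(Z+x)+4\Gamma_i(n_i)+8m+X_i+Y_i+2n_0.$$
For $j\le n_i/2$, Lemma 1 gives $g(j)\le g(j+\lceil n_i/2\rceil)+\gamma(j)$. Hence $\sum_{j\le n_i}g(j)\le2S_i+\Gamma_i(n_i)$.

Different rounds have different values of $r$. By Lemma 1 and (4), the realized regret is therefore at most
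$$2\Lambda(\Gamma)+2TZ+2m+9\Gamma+2\sum_i(8m+X_i+Y_i+2n_0).$$
This also holds when $Z\ge1$, as regret is at most $T$. Taking expectations, and using (3), $\Gamma\le\Lambda(\Gamma)$ and $N\ge2$, proves the regret bound.

It remains to bound $\rho_T$, which clearly vanishes when no miss is possible. For log-concave noise, $G(y)=\Pr(u\le y)$ is log-concave and $G(0)\le1/T$. If $m\le T/e$, then $G(x)\ge1/m\ge eG(0)$. Hence $G(-y)\le e^{-y/x}/T$ for $y\ge0$, and $\rho_T\le x$. If $m>T/e$, then $T\rho_T\le T<3m$. ∎

### A.3 The Lower Bound for SPO and the Characterization

**Proof of Theorem 2.** Let $m=m_T$, $x=(m-1)/T$ and $n=\lfloor(m-1)/16\rfloor$.

*Most inferior arms keep a large index.* If $m=1$, call every arm $i\ge2$ *unresolved*. Otherwise $h(x)<1/(m-1)$, and there are two cases.

- If $\Pr(u\le x)<1/(m-1)$, call an arm $i\ge2$ unresolved when its first $n$ observations all have $u>x$ and $l\ge0$.
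- Otherwise $\Pr(l\le x)<1/(m-1)$. Call the arm unresolved when they all have $l>x$ and $u\ge0$.

By a union bound, each arm $i\ge2$ is unresolved with probability at least $7/8$. So the number $W$ of unresolved arms has $\mathbb EW\ge7N/16$.

Consider an unresolved arm with $n'\le n$ pulls. Since $4n/T\le x/4\le1/4$, the sequence $\min\{1,\frac14+4j/T\}$ is feasible in the first case, and $\min\{1,\frac14+4(j-n')/T\}$ is feasible in the second. So whenever $r\ge T/2$, the index of this arm is at least
$$1-\frac2T\sum_{s\ge1}\Big(\frac34-\frac{4s}T\Big)_+\ge1-\frac9{64}>\frac34.$$

*The best arm may have a small index.* Let $E$ be the event that arm 1 has an observation $a\le T/12$ with $l\le1/100$ and an observation $b\in(T/6,T/4]$ with $u\le1/100$. Each range contains at least $T/24$ integers, so
$$\Pr(E)\ge(1-e^{-\kappa/24})^2\ge(\kappa/48)^2.$$
The event $E$ is independent of $W$. On $E$, Lemma 2 gives $I_1(b,r)\le\frac12+\frac1{100}+\frac{24}{100}=\frac34$.

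*Counting pulls.* Assume $E$ and consider the first $\lceil T/2\rceil$ rounds. If arm 1 receives at most $b$ of them, the other arms receive at least $T/4$. Otherwise, pull $b+1$ of arm 1 is chosen with $r\ge T/2$. It belongs to the main phase because $b>T/6\ge n_0$. At that time every unresolved arm must already have at least $n+1\ge m/16$ pulls.

In both cases the inferior arms receive at least
$$\min\{T/4,\ Wm/16\}\ge\frac WN\min\{T/4,\ Nm/16\}$$
pulls, each costing $1/4$. Taking expectations gives $R_T\ge c'\kappa^2\min\{T,Nm\}$ for a universal $c'>0$. The initial phase alone gives $R_T\ge(N-1)n_0/4$. Together these prove the theorem. ∎

**Proof of Theorem 3.** For $X\in\{\varepsilon,-\varepsilon\}$, write $S(y)=\Pr(X>y)$, and let $w$ be the corresponding calibrated endpoint. The corresponding slack is $w-X$.

*Sufficiency.* Let $X$ be rapidly decaying. We claim that for each $x>0$,
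$$T\Pr(X\ge w-x)\to\infty\qquad\text{and}\qquad TS(w+x)\to0.$$
If $X$ is bounded above, this holds because $w$ increases to its essential supremum. Otherwise $w\to\infty$ and $S(w)\le\kappa/T<S(w-x/2)$. Hence
$$TS(w-x)\ge\kappa\frac{S(w-x)}{S(w-x/2)}\to\infty,\qquad TS(w+x)\le\kappa\frac{S(w+x)}{S(w)}\to0.$$

The first limit, for both signs, gives $Th(x)\to\infty$. So $m_T\le\lceil xT\rceil$ for large $T$, and thus $m_T=o(T)$. The second limit gives $\rho_T\to0$ by bounded convergence. Since $\Gamma=o(T)$ implies $\Lambda(\Gamma)=o(T)$, Theorem 1 gives $R_T=o(T)$.

*Necessity.* Suppose $X$ is not rapidly decaying. Then there are $x,c\in(0,1]$ and $y_k\to\infty$ with $S(y_k+x)\ge cS(y_k)>0$. Take $T=\lceil1/S(y_k+x)\rceil$. Then $S(y_k+x)>\kappa/T$, so $w>y_k+x$, and
$$h(x)\le\Pr(X\ge w-x)\le S(y_k)\le\frac2{cT}.$$
Therefore $m_T\ge\min\{x,c/2\}\,T$ along these horizons. Calibrated windows have $h(0)\ge\kappa/T$, so Theorem 2 gives $\limsup R_T/T>0$ on a fixed bandit. ∎

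### A.4 The Lower Bound for All Algorithms

**Proof of Theorem 4.** Choose $\eta\in(0,1/2]$ with $K\eta\log(e/\eta)\le1/16$. We may assume $P\le T/16$. Write $m=m_T^*$ and $n=\lfloor\eta(m-1)/16\rfloor$.

In instance $0$, let $f_1\equiv1/2$ and let all other rewards be zero. Instance $i\ge2$ differs only in that $f_i(j)=\min\{1,j/(\eta T)\}$. It has $\Gamma\le\eta T$, so the algorithm's regret on it is at most $T/8$.

The optimal reward in instance $i$ is at least $T-\eta T/2\ge3T/4$. A run with $n_i\le n$ earns at most $T/2$. Hence $\Pr_i(n_i>n)\ge1/2$.

The event $\{n_i>n\}$ depends only on the first $n$ observations of arm $i$, the observations of the other arms, and the internal randomness. Between instances $0$ and $i$, only those $n$ observations change in law. Each is shifted by at most $(m-1)/T$. Squared Hellinger distance is subadditive over products, so the total variation distance is at most
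$$\sqrt{nH((m-1)/T)}\le1/4,$$
by the minimality of $m$. Thus $\Pr_0(n_i>n)\ge1/4$ for every $i\ge2$.

Instance $0$ has $\Gamma=0$, and $n+1\ge\eta m/32$. Therefore
$$P\ge(N-1)(n+1)/8\ge\eta Nm/512.\qquad∎$$

### A.5 Quantile Optimism

Let $\Phi$ and $Q$ be the distribution function and the quantile function of $\varepsilon$. Put $q(\phi)=Q(\sin^2\phi)$ on $(0,\pi/2)$, and extend it by $\mp\infty$ as we did for $\hat q$. Let $\psi(a)=\arcsin\sqrt a$.

**Lemma 4.** *With probability at least $1-2/T$, for every arm, every block $B\subseteq\{1,\dots,T\}$ of any size $k$, and every real $\phi$,*
$$\min_Bf+q(\phi-\beta_k)\le\hat q_B(\phi)\le\max_Bf+q(\phi+\beta_k).\tag{5}$$

*Proof.* Write each noise term as $Q(V)$ with $V$ uniform on $(0,1)$. Let $V_{(j)}$ be the $j$-th smallest of these variables in $B$. By Jensen's inequality, the binary relative entropy satisfies
$$\mathrm{kl}(a,b)\ge-2\log\big(\sqrt{ab}+\sqrt{(1-a)(1-b)}\big)=-2\log\cos(\psi(a)-\psi(b))\ge(\psi(a)-\psi(b))^2.$$
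By the binomial Chernoff bound, each of the two inequalities
$$\psi(j/k)-\beta_k\le\psi(V_{(j)})\le\psi((j-1)/k)+\beta_k$$
therefore fails with probability at most $e^{-k\beta_k^2}=T^{-5}$. There are at most $T^4$ choices of arm, block and rank.

When none fails, take $\phi\in(0,\pi/2)$ and $j=\lceil k\sin^2\phi\rceil$. Then $|\psi(V_{(j)})-\phi|\le\beta_k$, which gives (5). For other $\phi$, (5) is trivial. ∎

Define the nonincreasing sequences
$$\omega(k)=\inf_{0<\phi<\pi/2}\big[q(\phi+2\beta_k)-q(\phi-2\beta_k)\big],\qquad \xi(s)=\min\{1,\ q(\pi/4+2\beta_s)-q(\pi/4)\}.$$
Let $m^\circ$ be the least positive integer $k$ with $\omega(k)\le k/T$.

**Lemma 5.** *For every noise law, QO satisfies*
$$R_T\le29\Gamma+8Nm^\circ+7N\sum_{s\le T}\xi(s)+2.$$

*Proof.* The failure event of Lemma 4 contributes at most $2$, so assume (5).

*Optimism.* We show that arm $i^*$ always has $J\ge\theta+q(\pi/4)$. Let it have $n\ge4$ pulls, and let $a$ minimize $f$ on $(n-k,n]$. Then $3k<a\le n<j^*$. By (5),
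$$\hat\ell\ge f(a)+q(\pi/4),\qquad k\hat s\ge\big(\min_{A'}f-\max_Af\big)_+.$$
If $f(a)\ge\theta$, we are done. Otherwise $f(a)<f(j^*)$, so $a$ precedes the tipping point and $f(3k+1)\le f(a)<f(j^*)$. Then $\max_Af=f(2k)$, and (2) gives $\min_{A'}f=f(3k+1)$. Concavity yields $\hat s\ge d(a)$, and (1) gives $f(a)+T\hat s\ge\theta$.

*The cost of one arm.* An arm with $n_i\le4m^\circ$ contributes at most $4m^\circ$ in Lemma 1. For any other arm, consider its index just before its last pull. Then $n=n_i-1$, $k\ge m^\circ$ and $n\le7k$. By (1) and (5),
$$T\hat s\le3Td(k)+T\omega(k)/k\le3Td(k)+m^\circ/k.$$
Similarly, for each $s\le k$,
$$\hat\ell\le f(n-s+1)+\gamma(k)+q(\pi/4+2\beta_s).$$
The arm was chosen, so its index was at least $\theta+q(\pi/4)$. Since $g\le1$,
$$g(n-s+1)\le\xi(s)+4\gamma(k)+m^\circ/k\qquad(1\le s\le k).$$

For $j\le n-k$, Lemma 1 gives $g(j)\le g(n-k+1)+\gamma(j)$. The last pull costs at most $1$. We sum these bounds, using $k\gamma(k)\le\Gamma_i(n_i)$ and $k\xi(k)\le\sum_{s\le k}\xi(s)$, to get
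$$\sum_{j\le n_i}g(j)\le1+7\sum_{s\le k}\xi(s)+29\Gamma_i(n_i)+7m^\circ.$$
Summing over the arms and applying Lemma 1 completes the proof. ∎

The next lemma is the likelihood-threshold argument of [14, 15, 16], which we include for completeness.

**Lemma 6.** *If the noise is log-concave and $m_T^*<T$, then $m^\circ=O(m_T^*\log^2T)$, with a universal constant.*

*Proof.* Write $m=m_T^*$. There is a shift $y\in(0,m/T]$ whose Hellinger integral is at least $1/m$. Name the densities $p$ and $p(\cdot-y)$ as $p_1,p_2$, in an order such that $\{p_1>p_2\}$ carries at least half of the integral. Let $P_1,P_2$ be their laws. Under $P_1$, the variable $Y=(1-\sqrt{p_2/p_1})_+\in[0,1]$ has $\mathbb EY^2\ge1/(2m)$.

Let $M=\sup_{0<t\le1}t^2P_1(Y\ge t)$. Splitting the following integral at $1/(2\sqrt m)$ gives
$$\mathbb EY^2=\int_0^12tP_1(Y\ge t)\,dt\le\frac1{4m}+M\log(4m).$$
So some $t\in(0,1]$ satisfies $t^2P_1(Y\ge t)\ge\zeta^2$, where $\zeta=(5m\log(4m))^{-1/2}$. The set $E=\{p_1>0,\ Y\ge t\}$ has $P_2(E)\le(1-t)^2P_1(E)$. Therefore
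$$\psi(P_1(E))-\psi(P_2(E))\ge\sqrt{P_1(E)}-\sqrt{P_2(E)}\ge\zeta.$$

Translates of a log-concave density have a monotone likelihood ratio. So $E$ is a half-line, up to a set that is null under both laws. Let $z$ be its endpoint. Since $\psi(1-a)=\pi/2-\psi(a)$, either orientation gives
$$\psi(\Phi(z))-\psi(\Phi(z-y))\ge\zeta.$$

Let $\phi$ be the midpoint of these two angles, and let $k=\lceil25\lambda/\zeta^2\rceil\ge m$. Then $2\beta_k<\zeta/2$, so both $q(\phi\pm2\beta_k)$ lie in $[z-y,z]$. Hence $\omega(k)\le y\le k/T$, and $m^\circ\le k=O(m\log^2T)$. ∎

**Proof of Theorem 5.** The density is bounded below near the median, so $q$ is Lipschitz near $\pi/4$. Hence $\xi(s)=O(\beta_s)$ and $\sum_{s\le T}\xi(s)=O(\sqrt{T\log T})$. Likewise $\omega(k)=O(\beta_k)$ once $k/\lambda$ exceeds a constant, so $m^\circ=O(T^{2/3}\log^{1/3}T)$. Lemma 5 gives the first bound.

A log-concave density is bounded, unimodal, and bounded below near its median. For $y\ge0$, unimodality gives $\int|p(z)-p(z-y)|\,dz\le2y\|p\|_\infty$. Thus $H(s)\le2s\|p\|_\infty$ and $m_T^*=\Omega(\sqrt T)$. It follows that $\sum_{s\le T}\xi(s)=O(m_T^*\sqrt{\log T})$.

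The second bound is trivial if $m_T^*=T$. Otherwise it follows from Lemmas 5 and 6. ∎
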